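# Learning Intersections of Halfspaces with a Margin: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klivans and Servedio showed that an intersection of $t$ halfspaces with margin $\rho$ in $\mathbf R^n$ can be learned in time $n(t/\rho)^{O(t\log t\log 1/\rho)}$. We give a short proof of this theorem from first principles. The target is the sign of an explicit polynomial in $t$ linear forms, and the sum of the absolute values of its coefficients controls the number of updates made by kernel Perceptron. The proof needs no random projection, approximation theorem or VC theory, and it gives a somewhat better bound.

## 1 Introduction

The Perceptron algorithm learns a halfspace with margin $\rho$ after $O(1/\rho^2)$ updates in any dimension, and the proof takes a few lines [13]. Klivans and Servedio [10] found an analogue for intersections of halfspaces: any constant number of them can be learned in time quasipolynomial in $1/\rho$. Their argument is much longer. The aim of this paper is to prove their theorem by means about as elementary as those used for one halfspace.

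**Our results.** The main theorem of [10] (Theorem 7 there) states that an intersection of $t$ halfspaces with margin $\rho$ can be learned to error $\epsilon$, with confidence $1-\delta$, in time

$$\frac n\epsilon\Big(\frac t\rho\log\frac1{\delta\epsilon}\Big)^{O(t\log t\log 1/\rho)}.$$

We prove this in the stronger form shown in the first line of Table 1. The proof consists of Lemmas 1–3 and Theorem 1, which are put together in Theorem 4. Changing the polynomial gives the other two learning theorems of [10]. For arbitrary functions of $t$ halfspaces, the factor $t^2$ in the exponent drops to $t\log t$.

| Target | Klivans and Servedio [10] | This paper |
|---|---|---|
| $h_1\wedge\dots\wedge h_t$ | $(Lt/\rho)^{O(t\log t\log 1/\rho)}$ | $L\cdot(1/\rho)^{O(t\log t\log 1/\rho)}$ |
| $h_1\wedge\dots\wedge h_t$ | $(L(\log t)/\rho)^{O(\sqrt{1/\rho}\log t)}$ | $L\cdot t^{O(\sqrt{1/\rho})}$ (see also [7]) |
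| $f(h_1,\dots,h_t)$ | $(Lt/\rho)^{O(t^2\log 1/\rho)}$ | $L\cdot(1/\rho)^{O(t\log t\log 1/\rho)}$ |

**Table 1.** Running times, with $L=\log\frac1{\delta\epsilon}$ and a common factor $n/\epsilon$ omitted.

The learner, shown in Figure 1, is Algorithm A of [10] with its random projection deleted. Since the theorems of [10] are stated for Algorithm A itself, Appendix A shows that they also follow with the projection left in.

> **Algorithm P**
> 1. Draw $m$ labelled examples $(x_1,y_1),\dots,(x_m,y_m)$ and set $g=0$.
> 2. While some $j$ has $y_jg(x_j)\le0$, and for at most $B$ rounds, replace $g(x)$ by $g(x)+y_j(1+x_j\cdot x)^d$.
> 3. Output $\operatorname{sign}(g)$.

**Fig. 1.** Kernel Perceptron on the original examples. Section 5 sets $d$, $B$ and $m$.

**Our Approach.** Two choices account for most of the simplification.

*Positive factors.* The proof in [10] adds up rational approximations to the sign function, clears denominators, multiplies numerator by denominator, and follows the coefficients through each step. We build everything from the quadratic $1+(1+z)^2$. Its values are at least 1, which gives the lower bound on the final polynomial that the Perceptron analysis needs. Its coefficients are positive, so the coefficients of a product are bounded by substituting $z=1$.

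*Tensors in place of coordinates.* The proof in [10] expands the polynomial in the coordinates of the example, and loses a power of the dimension at each multiplication. Random projection is there to make that dimension small. We never expand. A product of unit linear forms is a unit vector in the feature space of the polynomial kernel, so the dimension does not enter the mistake bound.

**Comparison with Previous Work.** Arriaga and Vempala [4] learned intersections of halfspaces with a margin by random projection and exhaustive search. The plan of constructing a polynomial threshold function and running kernel Perceptron is that of [10]. It builds on the use by Klivans, O'Donnell and Servedio [9] of the rational functions of Newman [12] and of Beigel, Reingold and Spielman [5]. Our Lemma 1 is a variant of the product over geometric scales in [12, 5], with factors chosen to have no real zeros. Combining such products through a Boolean function, and reading their ratios as probabilities, are familiar from work on the class PP [5, 6, 1].

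Dimension-free kernel norm bounds for a polynomial in one linear form were used by Shalev-Shwartz, Shamir and Sridharan [15]. The work closest to ours is that of Goel and Klivans [7], who used such bounds to learn intersections in time $\mathrm{poly}(n,(t/\epsilon)^{O(1/\rho)},\log\frac1\delta)$. They also remarked that kernel Perceptron with Chebyshev polynomials improves $1/\rho$ to $1/\sqrt\rho$, so the second line of Table 1 is essentially their observation. Our last two ingredients are Novikoff's argument [13] and the compression argument of Littlestone and Warmuth [11], both written out in full.

Other later algorithms take time exponential in a power of $1/\rho$ (Gottlieb et al. [8]) or of $n$ (Patel and Vempala [14]; Alman, Patel and Servedio [3], who need no margin). Neither these bounds nor those of [7] give the quasipolynomial dependence on $1/\rho$ in the main theorem of [10].

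## 2 Preliminaries

### 2.1 Concepts and Margins

We keep the normalization of [10]. Examples are drawn from a distribution $\mathcal D$ supported on a set $X$ of unit vectors in $\mathbf R^n$, and are labelled by $y=c(x)\in\{-1,1\}$. The halfspaces are $h_i(x)=\operatorname{sign}(w_i\cdot x)$, where $\|w_i\|=1$ and $\operatorname{sign}(0)=1$. To *learn* $c$ is to output, with probability at least $1-\delta$, a hypothesis whose error under $\mathcal D$ is at most $\epsilon$.

Arithmetic operations have unit cost and $\log$ is to base 2. We take $t\ge2$ and $0<\rho,\epsilon,\delta\le\frac12$, so that the logarithms in our bounds are at least 1.

A concept $c$ has *margin* $\rho$ if $c(z)=c(x)$ whenever $x\in X$, $z\in\mathbf R^n$ and $\|z-x\|<\rho$. Write $u_i=w_i\cdot x$. If $c=h_1\wedge\dots\wedge h_t$ has margin $\rho$, then every example satisfies

$$\text{either } y=1\text{ and all }u_i\in[\rho,1],\qquad\text{or } y=-1\text{ and some }u_i\le0. \tag{1}$$

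Indeed, if a positive example had $u_i<s<\rho$, then $x-sw_i$ would be a negative point at distance $s$. Condition (1) is all that we use about intersections.

For $c=f(h_1,\dots,h_t)$ with $f$ an arbitrary Boolean function, the margin assumption is that each $h_i$ has margin $\rho$, as in the proof of Theorem 5 of [10]. Every example then satisfies

$$\rho\le|u_i|\le1\text{ for all }i,\qquad y=f(\operatorname{sign}u_1,\dots,\operatorname{sign}u_t). \tag{2}$$

### 2.2 Polynomial Threshold Functions and Their Weight

The *weight* $\operatorname{wt}(p)$ of a polynomial is the sum of the absolute values of its coefficients. By the triangle inequality, $\operatorname{wt}(p+q)\le\operatorname{wt}(p)+\operatorname{wt}(q)$ and $\operatorname{wt}(pq)\le\operatorname{wt}(p)\operatorname{wt}(q)$. Our polynomial threshold functions (PTFs) have the form $\operatorname{sign}p(u_1,\dots,u_t)$. Their weight is always measured in the variables $u_i$.

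### 2.3 Kernel Perceptron and Tensors

Let $K_d(x,z)=(1+x\cdot z)^d$. Kernel Perceptron starts from $g=0$. On an example with $yg(x)\le0$ it makes the *update* $g\leftarrow g+yK_d(x,\cdot)$.

The tensor product $b_1\otimes\dots\otimes b_d$ is the vector listing all products of one coordinate from each $b_j$. Multiplying out gives

$$(b_1\otimes\dots\otimes b_d)\cdot(b'_1\otimes\dots\otimes b'_d)=\prod_{j=1}^d (b_j\cdot b'_j). \tag{3}$$

## 3 Polynomial Threshold Functions of Low Weight

### 3.1 Constructions Based on a Positive Quadratic

We first need a positive polynomial that is much larger at $z$ than at $-z$ throughout $[\rho,1]$.

**Lemma 1.** *Let $\ell=\lceil\log1/\rho\rceil$ and $r=\lceil\log_5 4t\rceil$, and define*

$$q(z)=1+(1+z)^2,\qquad N(z)=\prod_{j=1}^{\ell}q(2^jz)^r.$$

*Then (i) $N(z)\ge N(-z)\ge1$ for $z\ge0$; (ii) $N(z)\ge4t\,N(-z)$ for $z\in[\rho,1]$; and (iii) $N$ has degree $2r\ell$ and weight at most $10^{r\ell^2}$.*

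*Proof.* For $z\ge0$ we have $q(z)\ge q(-z)\ge1$, which gives (i). The identity

$$q(z)-5q(-z)=4(z-1)(2-z)$$

shows that $q(z)\ge5q(-z)$ on $[1,2]$. If $z\in[\rho,1]$, then $2^jz\in[1,2]$ for some $1\le j\le\ell$. This $j$ contributes a factor of at least $5^r\ge4t$ to $N(z)/N(-z)$, and every other $j$ contributes at least 1. This gives (ii). Finally, $N$ has nonnegative coefficients and $q(2^j)\le10^j$, so $\operatorname{wt}(N)=N(1)\le10^{r\ell^2}$. □

The polynomial for an intersection is a difference of two products.

**Theorem 1.** *There is a polynomial $p(u_1,\dots,u_t)$ of degree $O(t\log t\log\frac1\rho)$ and weight $(1/\rho)^{O(t\log t\log1/\rho)}$ such that $y\,p(u)\ge1$ whenever (1) holds.*

*Proof.* Let

$$Z(u)=\prod_{i=1}^t\big(N(u_i)+N(-u_i)\big),\qquad p(u)=8\prod_{i=1}^tN(u_i)-5Z(u).$$

By Lemma 1(iii), $p$ has degree at most $2tr\ell$ and weight at most $13\cdot2^t\cdot10^{tr\ell^2}$, as claimed.

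Put $\pi(z)=N(z)/(N(z)+N(-z))\in(0,1)$, so that

$$p(u)=Z(u)\Big(8\prod_i\pi(u_i)-5\Big),\qquad Z(u)\ge2.$$

If all $u_i\in[\rho,1]$, then each $\pi(u_i)\ge1-\frac1{4t}$ by Lemma 1(ii). The product is then at least $\frac34$, and $p(u)\ge1$. If some $u_i\le0$, then $\pi(u_i)\le\frac12$ by Lemma 1(i). The product is then at most $\frac12$, and $p(u)\le-1$. □

A reader interested only in the main theorem can now go to Section 4. For an arbitrary Boolean function we use one product for each sign pattern.

**Theorem 2.** *For every $f:\{-1,1\}^t\to\{-1,1\}$ there is a polynomial $p$, obeying the degree and weight bounds of Theorem 1, such that $y\,p(u)\ge1$ whenever (2) holds.*

*Proof.* With $Z$ and $\pi$ as above, let

$$p(u)=\sum_{\sigma\in\{-1,1\}^t}f(\sigma)\prod_iN(\sigma_iu_i)=Z(u)\sum_\sigma f(\sigma)\prod_i\pi(\sigma_iu_i).$$

The degree is at most $2tr\ell$ and the weight is at most $2^t10^{tr\ell^2}$. The numbers $\prod_i\pi(\sigma_iu_i)$ are positive and sum to 1. Under (2), the one with $\sigma_i=\operatorname{sign}u_i$ for all $i$ is at least $\frac34$, and for this $\sigma$ we have $f(\sigma)=y$. Hence $y\,p(u)\ge Z(u)(\frac34-\frac14)\ge1$. □

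### 3.2 A Construction Based on Chebyshev Polynomials

For large $t$ we use essentially the polynomial of Theorem 6 of [10], measured by its weight.

**Theorem 3.** *There is a polynomial $p$ of degree $O(\sqrt{1/\rho}\log t)$ and weight $t^{O(\sqrt{1/\rho})}$ such that $y\,p(u)\ge1$ whenever (1) holds.*

*Proof.* The Chebyshev polynomials are defined by $T_0=1$, $T_1=z$ and $T_{j+1}=2zT_j-T_{j-1}$. Induction gives $\operatorname{wt}(T_j)\le3^j$, $T_j(\cos\theta)=\cos j\theta$ and $T_j(\cosh\theta)=\cosh j\theta$. Thus $|T_j|\le1$ on $[-1,1]$. Also $T_j(1+z)\ge1+j^2z$ for $z\ge0$, since $\cosh j\theta-1\ge j^2(\cosh\theta-1)$ term by term in the power series.

Let $b=\lceil\sqrt{1/\rho}\,\rceil$ and $s=\lceil\log t\rceil$, and set

$$p(u)=t+1-\sum_{i=1}^tT_b(1+\rho-u_i)^{2s}.$$

The degree is $2bs$. Since $\operatorname{wt}(1+\rho-u_i)\le3$, the weight is at most $t+1+t\cdot9^{2bs}$. Every summand is nonnegative. If all $u_i\in[\rho,1]$, each summand is at most 1, so $p(u)\ge1$. If some $u_i\le0$, its summand is at least $4^s\ge t+2$, so $p(u)\le-1$. □

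## 4 Kernel Perceptron for Learning PTFs of Low Weight

We now bound the number of updates in terms of degree and weight alone. Write $\hat x=(1,x)$. The lemma allows affine forms and examples of length up to 2, so that it also applies in Appendix A.

**Lemma 2.** *Let $p$ have degree at most $d$ and weight at most $W$, and let $a_1,\dots,a_t$ be vectors of length at most 1. Suppose that every example $(x,y)$ has $\|x\|\le2$ and $y\,p(a_1\cdot\hat x,\dots,a_t\cdot\hat x)\ge1$. Then kernel Perceptron with kernel $K_d$ makes at most $5^dW^2$ updates.*

*Proof.* Let $\phi(x)=\hat x^{\otimes d}$ and $e=(1,0,\dots,0)$. By (3), $\phi(x)\cdot\phi(z)=K_d(x,z)$, so $\|\phi(x)\|^2\le5^d$ for each example. Again by (3), for $0\le j\le d$,

$$(a_{i_1}\cdot\hat x)\cdots(a_{i_j}\cdot\hat x)=\big(a_{i_1}\otimes\dots\otimes a_{i_j}\otimes e^{\otimes(d-j)}\big)\cdot\phi(x),$$

and the tensor in parentheses has length at most 1. Adding these tensors with the coefficients of $p$ gives a vector $V$ with $\|V\|\le W$ and $y\,V\cdot\phi(x)\ge1$ on every example.

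The algorithm maintains $g(x)=v\cdot\phi(x)$, where $v$ starts at 0 and an update adds $y\phi(x)$. Each update raises $v\cdot V$ by at least 1. It raises $\|v\|^2$ by at most $5^d$, because $y\,v\cdot\phi(x)\le0$. After $s$ updates, $s\le v\cdot V\le W\sqrt{5^ds}$, so $s\le5^dW^2$. □

A hypothesis reached in few updates is determined by few examples, and so it generalizes.

**Lemma 3.** *Fix a kernel $K$ and an integer $B\ge1$, and draw $m=1+\lceil\frac{2B}\epsilon\ln\frac{4B}{\delta\epsilon}\rceil$ independent examples. For a list $J$ of at most $B$ indices, with repeats allowed, let $h_J=\operatorname{sign}\sum_{j\in J}y_jK(x_j,\cdot)$. With probability at least $1-\delta/2$, every $h_J$ that is consistent with the sample has error at most $\epsilon$.*

*Proof.* Fix $J$ and condition on the examples it lists. If $h_J$ has error above $\epsilon$, it agrees with all the other examples with probability at most $\exp(-\epsilon(m-B))$. There are at most $(m+1)^B$ lists. The inequality $\ln z\le z-1$ at $z=\epsilon(m+1)/(2B)$ gives

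$$B\ln(m+1)-\epsilon(m-B)\le B\ln\frac{2B}\epsilon-\frac{\epsilon(m-1)}2\le\ln\frac\delta2,$$

and a union bound finishes the proof. □

## 5 The Main Results

We can now prove the main theorem.

**Theorem 4.** *Algorithm P learns an intersection of $t$ halfspaces with margin $\rho$ in time*

$$\frac n\epsilon\cdot\log\frac1{\delta\epsilon}\cdot\Big(\frac1\rho\Big)^{O(t\log t\log1/\rho)}.$$

*Proof.* Let $d$ and $W$ be the degree and weight bounds of Theorem 1. Put $B=\lceil5^dW^2\rceil$ and take $m$ from Lemma 3. Every example satisfies (1), so Lemma 2 applies with $a_i=(0,w_i)$. Step 2 therefore ends with a hypothesis consistent with the sample. By Lemma 3, its error is at most $\epsilon$ with probability at least $1-\delta/2$.

If we store the values $g(x_1),\dots,g(x_m)$, each round costs $m$ kernel evaluations. The total time is

$$O\big(Bm(n+d)\big)=O\Big(\frac{(n+d)B^2}\epsilon\log\frac B{\delta\epsilon}\Big),$$

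and $d\le B=(1/\rho)^{O(t\log t\log1/\rho)}$. □

The same proof, with Theorem 3 in place of Theorem 1, gives the bound for large $t$.

**Theorem 5.** *Algorithm P learns an intersection of $t$ halfspaces with margin $\rho$ in time $\frac n\epsilon\cdot\log\frac1{\delta\epsilon}\cdot t^{O(\sqrt{1/\rho})}$.*

With Theorem 2 and condition (2), it gives the bound for arbitrary functions. The parameters do not depend on $f$, so the learner need not know it.

**Theorem 6.** *Algorithm P learns any Boolean function of $t$ halfspaces, each with margin $\rho$, within the time bound of Theorem 4.*

Finally, Appendix A transfers these results to the original algorithm.

**Corollary 1.** *Theorems 4–6 hold for Algorithm A of [10], with $\log\frac1{\delta\epsilon}$ replaced by its square. In particular, Theorems 7–9 of [10] hold.*

## 6 Discussion

**The Role of Random Projection.** Section 7 of [10] suggests that, without projection, kernel Perceptron would need $(n/\rho)^{\Omega(\log1/\rho)}$ examples to learn an intersection of two halfspaces. The proof of Theorem 4 shows that, for fixed $\epsilon$ and $\delta$, $(1/\rho)^{O(\log1/\rho)}$ examples suffice with the same kernel. The apparent dependence on $n$ came from estimating norms in coordinates.

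**Online Learning.** Lemma 2 holds for any sequence of examples. Kernel Perceptron is therefore a deterministic online learner for these classes, and it makes at most $B$ mistakes in any dimension.

**Limits of the Method.** Sherstov [16] proved that a PTF for the intersection of two majorities, on disjoint sets of $n$ bits, needs degree $\Omega(\log n)$. For odd $n$ these halfspaces have margin $\Omega(1/n)$ on the rescaled cube. So for constant $t$, the degree in Theorem 1 is optimal up to a constant factor.

## A Proof of Corollary 1

Algorithm A draws an $n\times k$ matrix $M$ with independent uniform entries $\pm1/\sqrt k$. (The factor $1/\sqrt k$ is implicit in [10], whose projection estimates require it.) It runs kernel Perceptron on the points $x'_j=M^Tx_j$ and outputs $\operatorname{sign}g(M^Tx)$. As in Figure 1, we stop it after $B$ updates.

Here, and in no other proof, we quote an outside result: the Johnson–Lindenstrauss bound for random signs.

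**Lemma 4** (Achlioptas [2]). *For $v\in\mathbf R^n$ and $0<\eta<1$,*

$$\Pr\Big[\,\big|\,\|M^Tv\|^2-\|v\|^2\big|>\eta\|v\|^2\Big]\le2\exp(-k\eta^2/12).$$

Choose $d$, $B$ and $m$ as in Section 5, but for margin $\rho/4$. Let $k=\lceil192\rho^{-2}\ln(8mt/\delta)\rceil$ and $w'_i=M^Tw_i$. Apply Lemma 4 with $\eta=\rho/4$ to the $2mt$ vectors $w_i\pm x_j$. With probability at least $1-\delta/2$, all their squared lengths are preserved within a factor $1\pm\eta$. Since $\|w_i+x_j\|^2+\|w_i-x_j\|^2=4$, subtracting and adding the two estimates for each pair gives

$$|w'_i\cdot x'_j-w_i\cdot x_j|\le\frac\rho4,\qquad\|w'_i\|^2+\|x'_j\|^2\le2+2\eta\le\frac94.$$

Hence $\|x'_j\|\le2$, and $a_i=\frac12(-\frac\rho4,w'_i)$ has length at most 1. For each example $x_j$, the values $u_i=w_i\cdot x_j$ and $u'_i=a_i\cdot(1,x'_j)$ satisfy

$$\frac{u_i}2-\frac\rho4\le u'_i\le\frac{u_i}2.$$

So if $u$ satisfies (1) or (2), then $u'$ satisfies the same condition with $\rho/4$ in place of $\rho$. By Lemma 2 and the appropriate theorem of Section 3, the algorithm reaches a consistent hypothesis within $B$ updates.

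The matrix $M$ is independent of the sample, so for each fixed $M$, Lemma 3 applies to the kernel $K_d(M^Tx,M^Tz)$. The two failure probabilities add up to at most $\delta$.

The running time is $O(nkm+Bm(k+d))$. This exceeds $Bm(n+d)$ by at most a factor $O(k)=O(\rho^{-2}\log\frac{Bt}{\delta\epsilon})$. Apart from one factor of $\log\frac1{\delta\epsilon}$, both this factor and the change from $\rho$ to $\rho/4$ are absorbed by the constants in the exponents of Theorems 4–6. □
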